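# A short proof and a correction of the normal–Wishart posterior approximation in multiresponse nonlinear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The almost sure $L_1$-convergence of a normal–Wishart approximation of the parameter posterior, stated by Rossi and Vila, is re-examined. The statement is false as printed, and a corrected version is proved from the Laplace transform of the Wishart distribution. The estimates and the posterior are assumed consistent, the prior continuous and positive at the limit point, and the information matrix nonsingular. For twice continuously differentiable models, true or not, almost sure convergence then holds if and only if two moment conditions are met. Both are met when the regression function is correctly specified. For true models that are only once continuously differentiable, convergence holds in probability but need not be almost sure. The Student approximation of the predictive density converges almost surely without the conditions on prior continuity, information or moments.

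**Keywords:** multiresponse nonlinear regression; Bernstein–von Mises theorem; Wishart distribution; misspecified model

## 1. Introduction

Ranking regression models by an expected logarithmic score requires the posterior predictive density of each model. Rossi and Vila [1] obtain it by replacing the parameter posterior with the product of a normal and a Wishart density. Their main result, Theorem 4.5, asserts that the $L_1$ error of this replacement tends to zero almost surely, whether the model is true or not. Their Theorem 4.6 and Corollary 4.7 transfer this to the predictive density. The argument uses an auxiliary prior-free posterior, two Kullback–Leibler computations and a separate study of normalizing constants.

The result is of Bernstein–von Mises type. Large-sample Bayesian nonlinear regression is considered in [2], and misspecified models in [3] (see also the review [4]). The shortest earlier route that we know to an almost sure statement is a general Laplace theorem such as Miller's [5, Theorem 4]. That theorem needs an expansion with cubic remainder in all the parameters, including the precision matrix. One applies it to the posterior, applies it again to the normal–Wishart density, and compares the two Gaussian limits.

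The proof given here keeps the Wishart factor as a reference measure. The likelihood ratio has explicit moments under this measure, and the first two suffice. No expansion in the precision matrix, normal approximation of the Wishart distribution or evaluation of a normalizing constant is needed. Integrating out the precision matrix to obtain a determinant goes back to Box and Draper [6]. Rescaling followed by dominated convergence is classical [5, 7].

Theorem 4.5 of [1] cannot be proved as printed, because it has counterexamples. We add two conditions that its proof uses tacitly: continuity of the prior and nonsingularity of the information. Under them we prove the theorem in every twice continuously differentiable case in which it is true. With one derivative we treat true models and obtain convergence in probability, which cannot be strengthened to almost sure convergence. The predictive results of [1] are recovered with none of these restrictions.

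Section 2 sets out the model and the assumptions. Section 3 proves the convergence theorems, and Section 4 gives the counterexamples. The auxiliary results are proved in Appendix A.

## 2. Multiresponse modeling framework

The data $Z_n=\{(x_i,y_i),\ i\le n\}$ are i.i.d. copies of $(x,y)$, with $E\|y\|^2<\infty$. The model, which may be incorrect, is

$$y_i=f(x_i,\theta)+\varepsilon_i,\qquad \theta\in\Theta\subset\mathbb R^s,\qquad \varepsilon_i\sim\mathcal N_d(0,\Lambda^{-1}),\tag{1}$$

with $\varepsilon_i$ independent of $x_i$ and $\Lambda$ positive definite. Let

$$\Sigma_n(\theta)=\frac1n\sum_{i=1}^n\big(y_i-f(x_i,\theta)\big)\big(y_i-f(x_i,\theta)\big)',\qquad \Sigma(\theta)=E\,\Sigma_n(\theta).$$

The maximum likelihood estimates are $\hat\theta_n=\operatorname{argmin}\det\Sigma_n$ and $\hat\Lambda_n=\Sigma_n(\hat\theta_n)^{-1}$. The Kullback–Leibler optimal values are $\theta_o=\operatorname{argmin}\det\Sigma$ and $\Lambda_o=\Sigma(\theta_o)^{-1}$. A prior density $p(\theta,\Lambda)$ gives the posterior

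$$p(\theta,\Lambda|Z_n)\propto p(\theta,\Lambda)\,(\det\Lambda)^{n/2}\exp\{-\tfrac n2\operatorname{tr}\Lambda\Sigma_n(\theta)\}.$$

Let $W_n$ be the Wishart distribution with $\nu=n+d+1$ degrees of freedom and density

$$w_n(\Lambda)\propto(\det\Lambda)^{n/2}\exp\{-\tfrac n2\operatorname{tr}\Lambda\Sigma_n(\hat\theta_n)\}.$$

With $\dot f_{x,\theta}$ the Jacobian of $f$ in $\theta$, the approximation of [1] is

$$\hat p(\theta,\Lambda|Z_n)=\mathcal N_s\big(\theta\,|\,\hat\theta_n,(nJ_n)^{-1}\big)\,w_n(\Lambda),\qquad J_n=\frac1n\sum_{i=1}^n\dot f_{x_i,\hat\theta_n}'\hat\Lambda_n\dot f_{x_i,\hat\theta_n}.$$

Its error is

$$D_n=\int|\hat p(\theta,\Lambda|Z_n)-p(\theta,\Lambda|Z_n)|\,d\theta\,d\Lambda .$$

We denote by $\mathcal H$ the assumptions under which [1] works.

- $H_1$: $x$ lies in a compact set $\mathcal X$.
- $H_2$: almost surely, $(\hat\theta_n,\hat\Lambda_n)\to(\theta_o,\Lambda_o)$ and the posterior concentrates at this point, that is, the mass of each neighbourhood tends to one.
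- $H_3$: $f$ is of class $C^1$ in $(x,\theta)$.
- $H_4$: the parameter space contains a compact neighbourhood $C$ of $(\theta_o,\Lambda_o)$ on which the prior is bounded and positive.

Posterior concentration is not listed as an assumption in [1], but is taken there from the literature, notably [8]. It is necessary for $D_n\to0$ whenever $\hat p$ concentrates. The following standard criterion verifies it.

**Lemma 2.1.** *Suppose that $H_1$, $H_3$ and $H_4$ hold, $\Theta$ is compact, the prior is proper, and $\det\Sigma$ has a positive minimum attained only at $\theta_o$. Then $H_2$ holds.*

Two further conditions are used in [1], in the application of its Lemma A.1 and in the comparison of norms before its (A23).

- $H_5$: the prior is continuous at $(\theta_o,\Lambda_o)$.
- $H_6$: $J=E[\dot f_{x,\theta_o}'\Lambda_o\dot f_{x,\theta_o}]$ is nonsingular.

We say that $f$ is $C^2$ if its second derivatives in $\theta$ exist and are jointly continuous for $x\in\mathcal X$ and $\theta$ near $\theta_o$. With $e=y-f(x,\theta_o)$, define for $h\in\mathbb R^s$

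$$G(h)=-E\big[e(\dot f_{x,\theta_o}h)'+(\dot f_{x,\theta_o}h)e'\big],\qquad \gamma(h)=\operatorname{tr}\big[(\Lambda_o^{1/2}G(h)\Lambda_o^{1/2})^2\big].$$

Thus $G(h)$ is the derivative of $\Sigma$ at $\theta_o$ in the direction $h$. When $f$ is $C^2$, define also the matrix $K$ by

$$K_{jk}=E\big[e'\Lambda_o\,\partial_{\theta_j}\partial_{\theta_k}f(x,\theta_o)\big].$$

Both $G$ and $K$ vanish if $E[y|x]=f(x,\theta_o)$.

We use the uniform strong law [9]. If a measurable function of $(x,y)$ depends continuously on a parameter in a compact set and has an integrable envelope, then its sample means converge uniformly, almost surely, to its continuous expectation. In particular $J_n\to J$ a.s. under $\mathcal H$.

## 3. $L_1$-convergent posterior approximations

### 3.1. The parameter posterior density

Write $\theta=\hat\theta_n+h/\sqrt n$, and put

$$T_n(h,\Lambda)=n\operatorname{tr}\Lambda\big[\Sigma_n(\theta)-\Sigma_n(\hat\theta_n)\big],\qquad B_n(h)=\hat\Lambda_n^{1/2}\big[\Sigma_n(\theta)-\Sigma_n(\hat\theta_n)\big]\hat\Lambda_n^{1/2}.$$

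The posterior factors exactly as

$$p(\theta,\Lambda|Z_n)\propto p(\theta,\Lambda)\,e^{-T_n/2}\,w_n(\Lambda).\tag{2}$$

Let $E_n$ denote integration over $\Lambda$ with respect to $W_n$, the data and $h$ being fixed.

**Lemma 3.1.** *Whenever $I+tB_n$ is positive definite,*

$$E_n\,e^{-tT_n/2}=\det(I+tB_n)^{-\nu/2}.\tag{3}$$

*Under $H_2$, $W_n$ concentrates at $\Lambda_o$ a.s.*

By $H_2$ there are constants $\delta_n\to0$, with $\sqrt n\,\delta_n\to\infty$, such that almost surely, for large $n$,

$$\|\hat\theta_n-\theta_o\|\le\delta_n,\qquad P\big(\|\theta-\hat\theta_n\|>\delta_n\,\big|\,Z_n\big)\le\delta_n.\tag{4}$$

Indeed, choose increasing integers $N_k\ge k^3$ such that, with probability at least $1-2^{-k}$, both inequalities hold for all $n\ge N_k$ with $1/k$ in place of $\delta_n$. Set $\delta_n=1/k$ for $N_k\le n<N_{k+1}$ and apply the Borel–Cantelli lemma.

Expanding the determinant in (3) gives the only estimate that we need.

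**Proposition 3.2.** *Assume $\mathcal H$ and $H_6$, and fix $t\in\mathbb R$. If $f$ is $C^2$, then almost surely, uniformly for $\|h\|\le\sqrt n\,\delta_n$,*

$$\log E_n\,e^{-tT_n/2}=-\frac t2\,h'(J-K)h+\frac{t^2}4\,\gamma(h)+o(1)\,(1+\|h\|^2).\tag{5}$$

*If $f$ is only $C^1$ but model (1) is true, (5) holds with $K$ and $\gamma$ replaced by zero and $o(1)$ by a uniform $o_P(1)$.*

**Theorem 3.3.** *Assume $\mathcal H$, $H_5$ and $H_6$.*

*(i) If $f$ is $C^2$, $G=0$ and $K=0$, then $D_n\to0$ a.s. This covers every $C^2$ model with $E[y|x]=f(x,\theta_o)$.*

*(ii) If model (1) is true, then $D_n\to0$ in probability.*

*(iii) If $f$ is $C^2$ and $G\ne0$ or $K\ne0$, then $\liminf D_n>0$ a.s.*

*Proof.* (i) Fix a data sequence for which the almost sure statements above hold. Let

$$A_n=C\cap\{\|\theta-\hat\theta_n\|\le\delta_n\},\qquad \rho_n=1_{A_n}\frac{p(\theta,\Lambda)}{p(\theta_o,\Lambda_o)},\qquad \varphi(h)=e^{-h'Jh/2}.$$

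The posterior mass of $A_n$ tends to one, so conditioning on $A_n$ changes the posterior by $o(1)$ in $L_1$. By (2), the conditioned posterior has density proportional to $g_n=\rho_ne^{-T_n/2}$ with respect to $dh\,W_n(d\Lambda)$, where $g_n=0$ outside $A_n$.

Fix $h$. Using (5) with $t=1$ and $t=2$,

$$E_n\big(e^{-T_n/2}-\varphi\big)^2\longrightarrow\varphi^2-2\varphi^2+\varphi^2=0 .$$

By $H_4$, $\rho_n$ is bounded by a constant $b$. By $H_5$ and Lemma 3.1, $E_n|\rho_n-1|\to0$. Hence

$$E_n|g_n-\varphi|\le b\,E_n|e^{-T_n/2}-\varphi|+E_n|\rho_n-1|\longrightarrow0 .$$

For large $n$, (5) with $t=1$ also gives $E_ng_n\le b\,e^{1-h'Jh/4}$ for every $h$. By dominated convergence,

$$\int E_n|g_n-\varphi|\,dh\longrightarrow0 .$$

The total mass of $g_n$ therefore tends to $\int\varphi>0$, and the convergence persists after normalization. So the posterior of $(h,\Lambda)$ is at $L_1$ distance $o(1)$ from $\mathcal N_s(0,J^{-1})\otimes W_n$. Under $\hat p$ the law of $(h,\Lambda)$ is $\mathcal N_s(0,J_n^{-1})\otimes W_n$. Since $J_n\to J$, Scheffé's lemma gives $D_n\to0$.

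(ii) Every subsequence has a further subsequence along which the $o_P(1)$ terms for $t=1,2$ tend to zero almost surely. The proof of (i) applies along it.

(iii) We use the fact that convergence of moment generating functions on an interval around zero, to that of a given law, implies convergence in distribution [10]. The exceptional null set in (5) does not depend on $t$ (see A.3). So, for almost every data sequence and each $h$, the law of $T_n$ under $W_n$ tends to $\mathcal N(h'(J-K)h,\,2\gamma(h))$. Under $\hat p$, the variable $X_n=T_n-h'J_nh$ then converges in distribution to

$$X=-h'Kh+\sqrt{2\gamma(h)}\,\zeta,$$

where $h\sim\mathcal N_s(0,J^{-1})$ and $\zeta\sim\mathcal N(0,1)$ are independent.

Suppose that $D_n\to0$ along a subsequence. Along it, the ratio of the posterior to $\hat p$ tends to one in $\hat p$-probability. On $A_n$ this ratio equals $c_n\rho_ne^{-X_n/2}$ for a constant $c_n$, and $\rho_n\to1$ in $\hat p$-probability. Thus $X_n-2\log c_n\to0$ in $\hat p$-probability, which forces $X$ to be constant. But

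$$\operatorname{Var}X=\operatorname{Var}(h'Kh)+2E\gamma(h)$$

vanishes only if $K=0$ and $G=0$. ∎

### 3.2. The posterior predictive density

The predictive density is

$$p(y|x,Z_n)=\int\mathcal N_d(y|f(x,\theta),\Lambda^{-1})\,p(\theta,\Lambda|Z_n)\,d\theta\,d\Lambda .$$

Its approximation does not need Theorem 3.3. The continuity argument that [1, Section A.4] applies to one error term handles the whole error.

**Theorem 3.4.** *Assume $\mathcal H$. Let $Q_n$ be probability distributions of $\Lambda$ that concentrate at $\Lambda_o$ a.s., and let*

$$\hat p(y|x,Z_n)=\int\mathcal N_d(y|f(x,\hat\theta_n),\Lambda^{-1})\,Q_n(d\Lambda).$$

*Then, for each $x$, $\int|\hat p(y|x,Z_n)-p(y|x,Z_n)|\,dy\to0$ a.s.*

*Proof.* Let $\Delta(\theta,\Lambda)$ be the $L_1$ distance between $\mathcal N_d(f(x,\theta),\Lambda^{-1})$ and $\mathcal N_d(f(x,\theta_o),\Lambda_o^{-1})$. It is at most 2, and by Scheffé's lemma it tends to zero at $(\theta_o,\Lambda_o)$. The integral in the statement is at most

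$$\int\Delta(\hat\theta_n,\Lambda)\,Q_n(d\Lambda)+\int\Delta(\theta,\Lambda)\,p(\theta,\Lambda|Z_n)\,d\theta\,d\Lambda .$$

Both terms tend to zero by concentration. ∎

The $\Lambda$-marginal of any $L_1$-convergent approximation of the posterior concentrates at $\Lambda_o$, so this contains Theorem 4.6 of [1]. The choice $Q_n=W_n$ gives its Corollary 4.7.

**Corollary 3.5.** *Under $\mathcal H$, the $L_1$ distance between $p(y|x,Z_n)$ and the Student density $St_d\big(y\,|\,f(x,\hat\theta_n),\frac{n+2}n\hat\Lambda_n,n+2\big)$ tends to zero a.s.*

*Proof.* Take $Q_n=W_n$ and put $r=y-f(x,\hat\theta_n)$. By (A1) below, the mixture is proportional to $(1+r'\hat\Lambda_nr/n)^{-(n+2+d)/2}$. It is therefore the stated Student density. ∎

## 4. Counterexamples

In each example $s=1$ and $\theta_o=0$. Unless stated otherwise, $\Theta=[-1,1]$ and the prior is uniform on the product of $\Theta$ and a compact neighbourhood of $\Lambda_o$. This neighbourhood is $[1/2,2]$ when $d=1$. Lemma 2.1 shows that $\mathcal H$ holds, so each example contradicts Theorem 4.5 of [1].

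### 4.1. Incorrect models

Let $d=2$, $f(x,\theta)=(\theta,0)'$ and $y\sim\mathcal N_2((0,1)',I)$. Then $\det\Sigma(\theta)=2+\theta^2$ and $J=1$. The off-diagonal entry of $\Sigma(\theta)$ is $-\theta$, so $G\ne0$. By Theorem 3.3(iii), $\liminf D_n>0$ a.s., although the model is linear.

The same conclusion holds for $d=1$, $x$ uniform on $\{0,1\}$, $f(x,\theta)=(1-x)\theta+x\theta^2$ and $y|x\sim\mathcal N(-x,1)$. Here $\Sigma(\theta)=1+\theta^2/2+(1+\theta^2)^2/2$, $J=1/3$ and $K=-2/3$. The term $K$ is lost in expansion (A18) of [1], which neglects the product of the residual with the nonlinear part of $f$.

### 4.2. A true model with only one derivative

Let $d=1$ and $\Theta=[-1/20,1/20]$. Let $x$ be uniform on $\{0,1\}$, and let $y\sim\mathcal N(0,1)$ be independent of $x$. Take

$$f(x,\theta)=(1-x)\theta+x\,g(\theta),\qquad g(\theta)=\int_0^{|\theta|}\big(\log\log(1/u)\big)^{-1/4}\,du .$$

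The model is true and $C^1$, and $H_5$ and $H_6$ hold with $J=1/2$. Put

$$U_n=n^{-1/2}\sum(1-x_i)y_i,\qquad V_n=n^{-1/2}\sum x_iy_i .$$

By the law of the iterated logarithm, $V_n\le-\frac12\sqrt{\log\log n}$ for infinitely many $n$, almost surely. Conditionally on $(x_i,x_iy_i)_{i\ge1}$, these indices are fixed and each $U_n$ is centred normal with variance at most one. By Fatou's lemma, with probability at least $1/2$, infinitely many of these indices also satisfy $|U_n|\le1$. We work along them.

With $v=\sqrt n\,\theta$ and $\bar x_n$ the mean of the $x_i$, let

$$R_n(v)=n[\Sigma_n(\theta)-\Sigma_n(0)]=(1-\bar x_n)v^2-2U_nv+n\bar x_ng(\theta)^2-2\sqrt n\,V_n\,g(\theta).$$

The last two terms are nonnegative and $R_n(\sqrt n\,\hat\theta_n)\le0$, so $|\sqrt n\,\hat\theta_n|\le5$ for large $n$. As $J_n\to1/2$, the $\hat p$-probability of $\{2\le v\le3\}$ stays bounded away from zero.

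On the other hand, for $1\le v\le3$,

$$\frac{dR_n}{dv}\ge m_n:=-2+\frac{\sqrt{\log\log n}}{(\log\log\sqrt n)^{1/4}}\longrightarrow\infty .$$

Since $\Lambda\ge1/2$, the posterior probability of $\{2\le v\le3\}$ is at most $e^{-m_n/4}$ times that of $\{1\le v\le2\}$, and so tends to zero. Hence $\limsup D_n>0$ with probability at least $1/2$.

### 4.3. Discontinuous prior and singular information

Let $d=1$, $y\sim\mathcal N(0,1)$ and $f(x,\theta)=\theta$. The $\hat p$-probability $a_n$ of $\{\theta>0\}$ converges in distribution to the uniform law on $[0,1]$. Under the uniform prior, the posterior probability of this set is $a_n+o(1)$ by Theorem 3.3. Doubling the prior on $\{\theta>0\}$ and renormalizing changes it to $2a_n/(1+a_n)+o(1)$, but leaves $\hat p$ unchanged. So without $H_5$ even convergence in probability can fail.

Now take the same data, the uniform prior and $f(x,\theta)=\theta^3$, so that $J=0$. By Fatou's lemma, with positive probability $z_n=\sqrt n\,\bar y_n$ has a subsequence converging to some $z\in[1,2]$. With $u=n^{1/6}\theta$ we have $T_n=\Lambda(u^3-z_n)^2$ along it. By (2) and dominated convergence, the posterior density of $u$ converges in $L_1$ to a multiple of $e^{-(u^3-z)^2/2}$. Under $\hat p$ the limit is instead $\mathcal N(z^{1/3},z^{-4/3}/9)$. So without $H_6$ almost sure convergence can fail.

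## 5. Conclusion

Two moments of the likelihood ratio under the Wishart factor are enough to compare the posterior with its normal–Wishart approximation. For $C^2$ models satisfying $\mathcal H$, $H_5$ and $H_6$, the same formula identifies the only two obstructions. The matrix $K$ changes the curvature in $\theta$, and $G$ couples $\theta$ with $\Lambda$. Either may be present among the incorrect models of a selection problem. Neither affects the $L_1$-convergence of the Student predictive density used in [1], which holds under $\mathcal H$ alone.

## References

[1] V. Rossi and J.-P. Vila, *Bayesian selection of multiresponse nonlinear regression model*, Statistics 42 (2008), pp. 291–311.

[2] B.G. Fitzpatrick and G. Yin, *Large sample behavior in Bayesian analysis of nonlinear regression models*, J. Math. Anal. Appl. 192 (1995), pp. 607–626.

[3] B.J.K. Kleijn and A.W. van der Vaart, *The Bernstein–von Mises theorem under misspecification*, Electron. J. Stat. 6 (2012), pp. 354–381.

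[4] N. Bochkina, *Bernstein–von Mises theorem and misspecified models: a review*, arXiv:2204.13614, 2022.

[5] J.W. Miller, *Asymptotic normality, concentration, and coverage of generalized posteriors*, J. Mach. Learn. Res. 22 (2021), arXiv:1907.09611.

[6] G.E.P. Box and N.R. Draper, *The Bayesian estimation of common parameters from several responses*, Biometrika 52 (1965), pp. 355–365.

[7] J.K. Ghosh and R.V. Ramamoorthi, *Bayesian Nonparametrics*, Springer, New York, 2003.

[8] R.H. Berk, *Limiting behavior of posterior distributions when the model is incorrect*, Ann. Math. Stat. 37 (1966), pp. 51–58.

[9] R.I. Jennrich, *Asymptotic properties of non-linear least squares estimators*, Ann. Math. Stat. 40 (1969), pp. 633–643.

[10] J.H. Curtiss, *A note on the theory of moment generating functions*, Ann. Math. Stat. 13 (1942), pp. 430–433.

[11] N. Yoshida, *Polynomial type large deviation inequalities and quasi-likelihood analysis for stochastic differential equations*, Ann. Inst. Statist. Math. 63 (2011), pp. 431–479.

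[12] A.W. van der Vaart, *Asymptotic Statistics*, Cambridge University Press, Cambridge, 1998.

[13] L.C. Evans and R.F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, Boca Raton, 1992.

## Appendix A: Proofs

### A.1. Proof of Lemma 2.1

By the uniform strong law, $\Sigma_n\to\Sigma$ uniformly on $\Theta$ a.s. This gives the consistency of the estimates. It also gives $\Sigma_n\ge cI$ on $\Theta$ for some $c>0$ and all large $n$.

The likelihood is proportional to $e^{-n\ell_n/2}$, where $\ell_n=\operatorname{tr}\Lambda\Sigma_n(\theta)-\log\det\Lambda$. On compact sets, $\ell_n$ converges uniformly to a continuous function whose minimum $m$ is attained only at $(\theta_o,\Lambda_o)$. Outside a fixed compact set, $\ell_n\ge c\operatorname{tr}\Lambda-\log\det\Lambda\ge m+1$.

Given a neighbourhood $V$ of $(\theta_o,\Lambda_o)$, there are therefore $\eta>0$ and a neighbourhood $V_1$ such that, for large $n$, $\ell_n\ge m+2\eta$ outside $V$ and $\ell_n\le m+\eta$ on $V_1$. The posterior mass outside $V$ is then at most $e^{-n\eta/2}$ divided by the prior mass of $V_1$, which is positive. ∎

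### A.2. Proof of Lemma 3.1

For positive definite $A$, the substitution $\Lambda\mapsto A^{-1/2}\Lambda A^{-1/2}$ has Jacobian $(\det A)^{-(d+1)/2}$. Hence

$$\int(\det\Lambda)^{n/2}e^{-\operatorname{tr}(\Lambda A)/2}\,d\Lambda=c_{n,d}\,(\det A)^{-(n+d+1)/2}.\tag{A1}$$

Dividing the value at $A=n\hat\Lambda_n^{-1/2}(I+tB_n)\hat\Lambda_n^{-1/2}$ by the value at $A=n\hat\Lambda_n^{-1}$ gives (3).

Moreover, $W_n$ is the law of $\hat\Lambda_n^{1/2}\big(n^{-1}\sum_{j\le\nu}\zeta_j\zeta_j'\big)\hat\Lambda_n^{1/2}$, with independent $\zeta_j\sim\mathcal N_d(0,I)$. Concentration follows from the law of large numbers. ∎

### A.3. Proof of Proposition 3.2

Near $\theta_o$, the first derivatives in $\theta$ of $(y-f)(y-f)'$ are bounded by a constant times $1+\|y\|$. So are the second derivatives when $f$ is $C^2$. The uniform strong law thus applies to them.

The mean value formula gives, almost surely and uniformly for $\|h\|\le\sqrt n\,\delta_n$,

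$$\sqrt n\,B_n(h)=\Lambda_o^{1/2}G(h)\Lambda_o^{1/2}+o(1)\|h\| .$$

In particular $B_n\to0$ uniformly. From $\log\det(I+tB)=t\operatorname{tr}B-\frac{t^2}2\operatorname{tr}B^2+O(\|B\|^3)$ we get

$$n\log\det(I+tB_n)=t\,n\operatorname{tr}B_n-\frac{t^2}2\gamma(h)+o(1)\|h\|^2 .$$

In view of (3) and $\nu/n\to1$, it remains to show that

$$n\operatorname{tr}B_n(h)=h'(J-K)h+o(1)(1+\|h\|^2).\tag{A2}$$

By the definition of $\hat\theta_n$, we have $\operatorname{tr}B_n\ge\log\det(I+B_n)\ge0$. Thus $\hat\theta_n$ also minimizes

$$F_n(\theta)=\operatorname{tr}\hat\Lambda_n\Sigma_n(\theta)=d+\operatorname{tr}B_n .$$

*The $C^2$ case.* The gradient of $F_n$ vanishes at $\hat\theta_n$. Its Hessian tends to $2(J-K)$ uniformly on $\|\theta-\hat\theta_n\|\le\delta_n$, almost surely. Taylor's formula gives (A2).

*The $C^1$ case, for a true model.* Here $G=0$, and we prove (A2) in probability with $K=0$. We bound a random field through a Sobolev inequality, as in [11], and then locate the minimizer by the usual comparison [12, Theorem 5.23].

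Write $\theta=\theta_o+v/\sqrt n$ with $\|v\|\le2\sqrt n\,\delta_n$. By (4), this covers the required range. Put $\dot f_i=\dot f_{x_i,\theta_o}$ and

$$a_i(v)=f(x_i,\theta)-f(x_i,\theta_o),\qquad \xi_n(v)=\sum_{i=1}^n\varepsilon_i\big(a_i(v)-\dot f_iv/\sqrt n\big)' .$$

Let $\omega_n$ be the supremum of $\|\dot f_{x,\theta}-\dot f_{x,\theta_o}\|$ over $x\in\mathcal X$ and $\|\theta-\theta_o\|\le2\delta_n$. By uniform continuity, $\omega_n\to0$. Given the $x_i$, each entry of $\nabla\xi_n(v)$ is centred normal with standard deviation $O(\omega_n)$. Hence, with $k=s+1$,

$$I_n=\int_{\|v\|\le2\sqrt n\delta_n}\frac{\|\nabla\xi_n(v)\|^k}{(1+\|v\|)^k}\,dv\qquad\text{satisfies}\qquad EI_n=O(\omega_n^k)\to0 .$$

Morrey's inequality [13, Section 4.5.3] states that, for $k>s$ and a $C^1$ function $\xi$ on the ball $\{\|u\|\le\|v\|\}$ of $\mathbb R^s$,

$$|\xi(v)-\xi(0)|\le c_{s,k}\,\|v\|^{1-s/k}\Big(\int_{\|u\|\le\|v\|}\|\nabla\xi(u)\|^k\,du\Big)^{1/k}.$$

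Applied to each entry of $\xi_n$, which vanishes at zero, it gives, uniformly in $v$,

$$\|\xi_n(v)\|\le c\,(1+\|v\|)^2I_n^{1/k}=o_P(1)(1+\|v\|^2).$$

We also have $\|a_i(v)-\dot f_iv/\sqrt n\|\le\omega_n\|v\|/\sqrt n$. Let $z_n=J^{-1}n^{-1/2}\sum\dot f_i'\hat\Lambda_n\varepsilon_i$, which is $O_P(1)$ by the central limit theorem and $H_2$. Then

$$\begin{aligned}n[F_n(\theta)-F_n(\theta_o)]&=\sum a_i'\hat\Lambda_na_i-2\sum a_i'\hat\Lambda_n\varepsilon_i\\&=(v-z_n)'J(v-z_n)-z_n'Jz_n+o_P(1)(1+\|v\|^2).\end{aligned}\tag{A3}$$

With probability tending to one, both $z_n$ and the minimizer $\hat v_n=\sqrt n(\hat\theta_n-\theta_o)$ lie in the range of $v$ considered. Comparing (A3) at these two points yields

$$(\hat v_n-z_n)'J(\hat v_n-z_n)\le o_P(1)\big(1+\|\hat v_n-z_n\|^2\big),$$

so $\hat v_n-z_n=o_P(1)$. Subtracting (A3) at $\hat v_n$ from (A3) at $\hat v_n+h$ now gives

$$n\operatorname{tr}B_n(h)=h'Jh+o_P(1)(1+\|h\|^2),$$

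uniformly for $\|h\|\le\sqrt n\,\delta_n$. ∎
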